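\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\imax}{\imath_{\max}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{How Much of a Random Database\\ Must a Lossy Encoder Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HYB algorithm of Gioran and Kontoyiannis describes each $\ell$-block
of a message by a pointer to the nearest window in a random database of
$m$ symbols. We determine how far its exhaustive search can be shortened.
The source is memoryless with a finite alphabet, the database is i.i.d.\
with the optimal reproduction distribution at distortion level $D$, and
$\ln m=\ell R(D)+O(\sqrt\ell)$. Suppose the message has length
$\ell\le n\le m$ and the encoder starts with no knowledge of the database.
To come within $o(1/\ell)$ of the expected distortion of exhaustive search,
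it is necessary and sufficient to read a fraction
$$(1+o(1))\,\frac{\ln n}{\ln m}$$
of the database. This threshold is the same for all such sources and
distortion measures, and the lower bound allows adaptive reading and
unlimited computation. The same task on a random codebook of equal rate
takes more reads, by a factor of order at least $\ell/\ln\ell$. Finally,
for one-pass encoders of long messages, which may start from an arbitrary
precomputed index, the least product of working memory and reads per symbol
(counting the source symbol itself as a read) is $m$, up to a power of $\ln m$.
\end{abstract}

\noindent
{\small{\bf Keywords --- } Lossy data compression, random database,
approximate pattern matching, query complexity, soft covering,
time-memory trade-off}

\section{Introduction}

A random codebook is the simplest way to approach the rate-distortion
function $R(D)$ of a memoryless source, and searching it is what makes the
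method expensive. Its compression performance is well understood; see
\cite{zyw}\cite{dk} and the recent work \cite{fan}. Structured
constructions such as polar codes \cite{ku} avoid the search altogether.
Among unstructured schemes, that of Gupta, Verd\'u and Weissman (GVW)
\cite{gvw} keeps the search affordable by cutting the message into short
blocks, and the lossy Lempel-Ziv algorithm of \cite{k99} looks for
approximate matches in a random database.

The present work is motivated by the HYB algorithm of Gioran and
Kontoyiannis \cite{gk}, which combines these two ideas. Its codewords are
the overlapping windows of length $\ell$ in a random string of length
$m\approx e^{\ell R(D)}$. This takes about $\ell$ times less memory than
the GVW codebook. The encoder still compares every block with every
codeword, at a cost of about $nm$ operations for a message of length $n$,
and so the two schemes are assigned the same complexity in \cite{gk}. We ask
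how much of this work is needed. Our measure of cost is the number of
database symbols that the encoder reads.

This measure is classical in string matching. Exact occurrences of a
pattern of length $\ell$ in a random text can be found with
$O(m\ln\ell/\ell)$ reads on average \cite{kmp}, and Yao \cite{yao79} proved
that this order is optimal. For matching with up to $d$ errors, Chang and
Marr \cite{cm} proved a lower bound of order $m(d+\ln\ell)/\ell$, which is
attained when $d/\ell$ is small enough. Several patterns are treated in
\cite{nf}\cite{brs}. These results, which are the closest to ours, concern
algorithms that never err, and they determine the cost up to constant
factors. In lossy compression $d$ is proportional to $\ell$, so they require
a fixed fraction of the database to be read even for a single block. If
mistakes are allowed, a noisy copy of a pattern planted in a random binary
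text can be located in sublinear time \cite{ahik}. We know of no earlier
sharp threshold for this kind of search. Another line of work builds an
index in advance; see \cite{alrw}\cite{mcc} for nearest-neighbor search and
\cite{yao90}\cite{ck} for function inversion and exact substring search.

Our starting point is that the message and the database can exchange
roles. A stretch of about $\ell$ database symbols can be aligned with a
block of the message in about $n$ ways. From the point of view of that
stretch, the {\em message} is a random codebook with $n$ words. If one of
these alignments is a good match, each symbol read from the stretch reveals
$R(D)$ nats about which one it is. So about $(\ln n)/R(D)$ reads per
stretch should be enough to expose the match, and this is a fraction
$$\frac{\ln n}{\ell R(D)}\approx\frac{\ln n}{\ln m}$$
of the database. With fewer reads, Wyner's soft-covering phenomenon
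\cite{wyner} suggests that a stretch containing a match looks like noise.

We show that this picture is correct, including the constant.
Section~\ref{s:sam} describes a sampling encoder that attains this
fraction (Theorem~1). In Section~\ref{s:lower} we prove that no encoder
without prior knowledge of the database does better, and we quantify the
distortion paid for reading less (Theorem~2). We also show that the GVW
codebook is harder to search by an unbounded factor (Theorem~3).
Section~\ref{s:mem} treats one-pass encoders with limited working memory
and a precomputed index (Theorem~4). Section~\ref{s:con} lists the
questions left open, and the appendix contains the proofs.

\section{The HYB algorithm and a sampling encoder}
\label{s:sam}

\subsection{The setting}

The source $\{X_t\}$ is i.i.d.\ with a strictly positive distribution $P$
on a finite alphabet $A$. The reproduction alphabet $\Ahat$ is finite, and
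the distortion measure $\rho:A\times\Ahat\to[0,\infty)$ satisfies
$\min_y\rho(x,y)=0$ for each $x$. The distortion between two strings is the
average of $\rho$ over their letters. We assume that
$D_{\max}=\min_yE\rho(X_1,y)$ is positive, and we measure information in nats.

For $D\in(0,D_{\max})$ write $R=R(D)$ and $\lambda=-R'(D)$. Let $Q$ be an
optimal reproduction distribution at level $D$, and from now on consider
only letters $y$ with $Q(y)>0$. Define,
$$\imath(x,y)=-\lambda\rho(x,y)-\ln\sum_{y'}Q(y')e^{-\lambda\rho(x,y')}.$$
The standard optimality conditions \cite{berger}\cite{csiszar} state that,
\begin{equation}
\sum_yQ(y)e^{\imath(x,y)}=1\ \mbox{ for all }x,\qquad
\sum_xP(x)e^{\imath(x,y)}=1\ \mbox{ for all }y,
\label{eq:one}
\end{equation}
and that, under the {\em optimal joint law} $P(x)Q(y)e^{\imath(x,y)}$, the
means of $\imath$ and $\rho$ are $R$ and $D$. Also
$|\imath|\le\imax:=\lambda\max\rho$.

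\subsection{The search problem}

Fix a block length $\ell$ and a number $M$ of codewords with,
\begin{equation}
|\ln M-\ell R|\le C_0\sqrt\ell .
\label{eq:M}
\end{equation}
The HYB database $Y_1^m$ has length $m=M+\ell-1$. It is i.i.d.\ with
distribution $Q$ and independent of the source. {\em Window} $s$ is the
string $Y_s^{s+\ell-1}$, for $1\le s\le M$. A message of length $n=k\ell$
is cut into $k$ blocks, and HYB describes each block by the index of a
nearest window. GVW does the same with $M$ independent codewords, each
i.i.d.\ with distribution $Q$.

In \cite{gk} the rate exceeds the one for which $Q$ is optimal by an amount
$\gamma/2$. Thus (\ref{eq:M}) says that $\gamma=O(\ell^{-1/2})$. This is the
choice made in \cite[Theorem~2]{gk}, when $\gamma\to0$ and the distortion
tolerance is fixed.

An {\em encoder} is given the message and a source of independent
randomness. It reads database symbols one at a time, choosing each position
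in the light of everything it has seen, and it outputs one index per block.
Its computation is unrestricted. The decoder and the rate are those of HYB.
The encoder's {\em cost} is the expected number of reads. Its
{\em excess distortion} $\Delta$ is its expected distortion minus that of
exhaustive search. Expectations are over the message, the database and the
encoder's randomness. Encoders for the GVW codebook are defined in the same way.

Throughout, $\ell\to\infty$, the constant $C_0$ is fixed, and $D$ stays in
a fixed compact subinterval of $(0,D_{\max})$. All statements are for
sufficiently large $\ell$ and are uniform in $n$. The positive constants
$c,C$ may change from line to line; they do not depend on $\ell$, $n$, $M$
or $D$. We write,
$$n_*=\min\{n,m\},\qquad t^*=m\,\frac{\ln n_*}{\ln m}.$$

The {\em score} of window $s$ for block $b$ is,
$$\sigma(b,s)=\sum_{j=1}^{\ell}\imath\big(X_{(b-1)\ell+j},Y_{s+j-1}\big).$$
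A {\em partial score} is the same sum restricted to some of the window's
positions. The score equals a function of the block, minus $\lambda\ell$
times the distortion. Therefore the nearest windows are those of highest
score, and $\lambda\ell\Delta$ is the expected loss of score per block.

\subsection{The sampling encoder SAM}

Given $0<\epsilon<1$, let,
$$q=\lceil(1+\epsilon/2)(\ln n)/R\rceil,\qquad r=\lceil\ln^2\ell\rceil .$$
If $q>(1-\epsilon/4)\ell$, SAM reads the whole database and searches it
exhaustively. Otherwise it proceeds as follows.
\begin{itemize}
\item[$(a)$] Read $Y_p$ for all $p\equiv1,\ldots,q\pmod\ell$. Every window
contains exactly $q$ of these positions. Keep the pairs $(b,s)$ whose
partial score on them is at least $(1+\epsilon/4)\ln n$.
\item[$(b)$] For each pair kept, read the first $r$ positions of the window
that were not sampled in $(a)$. Keep the pair if its partial score on these
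$r$ positions is at least $rR/2$.
\item[$(c)$] Compute the full score of every remaining pair, and of every
pair $(b,s)$ with $s\le M_0:=\lceil M/(n\ell)\rceil$. For each block, output
the best window so evaluated.
\end{itemize}
Filtering by short samples, using a table built from the pattern, is a
familiar device \cite{kmp}\cite{blast}\cite{cm}. What matters here is the
sample size, and the fact that the best match is occasionally allowed to be lost.

\medskip\noindent
{\bf Theorem 1. }{\sc [SAM Performance] }
In the above setting, for every fixed $0<\epsilon<1$, SAM has cost at most
$(1+\epsilon)t^*$ and excess distortion $o(1/\ell)$. The expected fraction
of blocks for which it misses the minimum distortion tends to zero.
Moreover, there is a $\beta>0$ such that, for $n\le m^\beta$, SAM can be run
with an expected $O(t^*)$ arithmetic operations and table lookups, using
$O(\sqrt m)$ words of memory in addition to the database.

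\medskip\noindent
{\bf Remark. }
Applied to one block at a time, SAM takes $O(m\ln\ell/\ell)$ operations per
block, in place of the $m\ell$ of direct comparison, and its table has size
polynomial in $\ell$. Applied to a long message in pieces of about $m^\beta$
symbols, it takes $O(m^{1-\beta})$ operations per symbol, in place of $m$.
In both cases the memory advantage of HYB over GVW is retained.

\section{Lower bounds}
\label{s:lower}

Our main result is that $t^*$ cannot be improved by any constant factor.

\medskip\noindent
{\bf Theorem 2. }{\sc [Reading Threshold] }
Consider the HYB database in the setting of Section~\ref{s:sam}.

\noindent
(a) For every $0<\epsilon<1$ there is a $c>0$ such that every encoder of
cost at most $(1-\epsilon)t^*$ has $\Delta\ge c/\ell$, and misses the
minimum distortion on an expected fraction at least $c$ of the blocks.

\noindent
(b) Let $\Delta(t)$ be the infimum of the excess distortion over all encoders
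of cost at most $t$. Uniformly for $t^*e^{-\sqrt\ell}\le t\le t^*$,
$$\Delta(t)=\frac{\ln(t^*/t)+O(1)}{\lambda\ell}.$$
The lower bound on $\Delta(t)$ holds for all $\sqrt m\le t\le t^*$.

\medskip\noindent
{\bf Remarks. }

1. By Lemma~3 in the appendix, exhaustive search has expected distortion,
$$D+\frac{\ell R-\ln M+\frac12\ln\ell+O(1)}{\lambda\ell};$$
compare \cite{zyw}. A fixed excess distortion would permit exponential
savings, simply by ignoring most of the database. Comparisons up to
constant or polynomial factors, including the memory comparison in
\cite{gk}, therefore belong to the distortion scales $1/\ell$ and
$(\ln\ell)/\ell$.

2. The encoder knows the message, so it may adapt its reads to any
irregularity in it. The proof of (a) shows that a typical message hides the
match from {\em all} small sets of reads at once (Lemma~4). Combining a very
strong soft-covering estimate with a union bound over observation patterns
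is the method used by Goldfeld, Cuff and Permuter \cite{gcp} for the wiretap
channel of type~II. Here the codewords are overlapping shifts of the message,
and the encoder plays the part of the eavesdropper.

\medskip
The next result shows that overlapping windows save reads as well as memory.

\medskip\noindent
{\bf Theorem 3. }{\sc [Database Versus Codebook] }
In the same setting, for every $K>0$ there is a $c>0$ such that every
encoder for the GVW codebook with $\Delta\le K/\ell$ has cost at least $cM$.
If $n\ge\ell^2$, its cost is at least $cM\ln n_*$.

\medskip
Since $t^*$ is of order $(M\ln n_*)/\ell$, the codebook requires more reads
than the database by a factor of order at least $\ell/\ln\ell$ for every
$n$, and of order at least $\ell$ for $n\ge\ell^2$.

\section{Working memory and precomputed indexes}
\label{s:mem}

For long messages, an encoder could read the database once and keep a copy,
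or it could be supplied with an index. Both use memory, which we now take
into account.

A {\em one-pass encoder with $S$ bits of working memory} receives the blocks
in order, one per round. In each round it may read the database, compute
without restriction, and output the pointers of any blocks. Each block
receives one pointer in all. Only an $S$-bit state is carried from one round
to the next; the round number and the independent randomness are available
for free. The initial state may be an arbitrary function of the database.
Let $T$ be the expected number of database reads per source symbol, with
repeated reads counted each time.

\medskip\noindent
{\bf Theorem 4. }{\sc [Reads/Memory Trade-off] }
Consider the HYB database in the setting of Section~\ref{s:sam}, and let
$S\ge1$ and $n\ge S\ell^3$. Every one-pass encoder with $S$ bits of working
memory satisfies,
$$S(T+1)\ge m\,\ell^{-6}e^{-\lambda\ell\Delta}.$$
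If $\ell\lceil\log_2|A|\rceil\le S\le m$, there is such an encoder, using no
index, with $\Delta=o(1/\ell)$ and $ST\le Cm\ln S/\ln m$.

\medskip\noindent
{\bf Remark. }
Up to a power of $\ln m$, no index saves more reads than a buffer of source
symbols of the same size. The lower bound is a lossy, amortized counterpart
of Yao's bound for inversion with advice \cite{yao90}\cite{ck}. Its proof
cuts the computation into stages and takes a union bound over memory states,
following Borodin and Cook \cite{bc}.

\section{Conclusions and Extensions}
\label{s:con}

It was shown in \cite{gk} that a random database is cheaper to store than a
random codebook. We have seen that it is also cheaper to search, and that,
without preprocessing, the fraction of it that must be read is
asymptotically $\min\{1,\ln n/\ln m\}$.

These results are asymptotic, and they concern random databases rather than
codes with algebraic structure. The proof of the threshold uses the fact
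that $Q$ is matched to the rate, through the second identity in
(\ref{eq:one}); mismatched databases are not covered. Three further
questions remain open. The first is whether running time $O(t^*)$ is possible
for all $n\le m$, and not only for $n\le m^\beta$. The second is the exact
power of $\ell$ in Theorem~4. The third is whether the same threshold governs
the variable-length parsing of the LLZ algorithm in \cite{gk}.

\section*{Appendix}

\subsection*{Preliminaries.}

Let $W(y|x)=Q(y)e^{\imath(x,y)}$, and let $\mu(x)$ and $v(x)$ be the mean and
variance of $\imath(x,Y)$ when $Y\sim W(\cdot|x)$. Being a relative entropy,
$\mu(x)$ is nonnegative, and $E\mu(X_1)=R$. Since $e^{-\imath(x,Y)}$ has mean
one under $W(\cdot|x)$, we have
$e^{\mu(x)}=Ee^{-(\imath(x,Y)-\mu(x))}\le1+Cv(x)$, so that,
\begin{equation}
\mu(x)\le Cv(x).
\label{eq:var}
\end{equation}
Call a block $x_1^\ell$ {\em regular} if $\sum_j\mu(x_j)\ge\ell R/2$. By
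Hoeffding's inequality, a source block is irregular with probability at most
$e^{-c\ell}$.

\medskip\noindent
{\bf Lemma 1. }
Let $Z$ be a sum of at most $\ell$ independent random variables bounded in
absolute value by $\imax$, with ${\rm Var}\,Z\ge c_0\ell$ for a fixed $c_0>0$.

(a) For all real $u$, $E[e^{-Z};Z\ge u]\le Ce^{-u}/\sqrt\ell$.

(b) For every $K$ there are $c_1,C_1>0$ such that
$\Pr\{u\le Z\le u+C_1\}\ge c_1/\sqrt\ell$ whenever $|u-EZ|\le K\sqrt\ell$.

\medskip\noindent
{\em Proof. }
By the Berry-Esseen theorem, the probability of any interval is within
$C/\sqrt\ell$ of its Gaussian approximation. In particular, unit intervals
have probability at most $C/\sqrt\ell$, and summing over them gives (a). In
(b) the Gaussian probability is at least $cC_1/\sqrt\ell$ once
$\sqrt\ell\ge C_1$, with $c$ independent of $C_1$. Take $C_1$ large. \qed

Let $x_1,x_2,\ldots$ be at most $\ell$ fixed letters, and let the $Y_j$ be
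i.i.d.\ with distribution $Q$. Changing measure to $W$, and using
(\ref{eq:var}) and Lemma~1(a), gives,
\begin{equation}
\Pr\Big\{\sum_j\imath(x_j,Y_j)\ge u\Big\}\le
\begin{cases}
e^{-u}&\mbox{always},\\
Ce^{-u}/\sqrt\ell&\mbox{if }\sum_j\mu(x_j)\ge\ell R/4 .
\end{cases}
\label{eq:tail}
\end{equation}
For a full block $x=x_1^\ell$ we denote this probability by $p_u(x)$.

\medskip\noindent
{\bf Lemma 2. }
For distinct windows $s,s'$,
$\Pr\{\sigma(b,s)\ge u,\ \sigma(b,s')\ge u'\}\le e^{-u-u'}$.

\medskip\noindent
{\em Proof. }
Take $b=1$. Join each $X_j$, $1\le j\le\ell$, by edges to $Y_{s+j-1}$ and
$Y_{s'+j-1}$. Every vertex has degree at most two, and consecutive source
indices along a component differ by $s'-s$, always in the same direction.
Hence the graph has no cycles. The quantity $e^{\sigma(1,s)+\sigma(1,s')}$ is
the product of $e^{\imath}$ over the edges. By (\ref{eq:one}), averaging over
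the variable at a leaf removes its edge. So the product has mean one, and
Markov's inequality applies. \qed

\noindent
{\bf Lemma 3. }
Let $\sigma^*$ be the highest score for a given block, in either the
database or the codebook, and let $u^*=\ln M-\frac12\ln\ell$. Then,
$$\Pr\{\sigma^*\ge u^*+a\}\le Ce^{-a}\quad(a\ge0),\qquad
\Pr\{\sigma^*<u^*-a\}\le Ce^{-ca}\quad(0\le a\le\ln^2\ell).$$
Consequently, $E(\sigma^*-u^*)^2\le C$.

\medskip\noindent
{\em Proof. }
The first bound follows from (\ref{eq:tail}) and a union bound. For the
second, put $u=u^*-a$ and $z=(u-\sum_j\mu(x_j))/\sqrt\ell$. Suppose that $x$
is regular and $|z|\le\ln\ell$.

Let $\Lambda(\theta)=\ln Ee^{\theta Z}$, where $Z=\sum_j\imath(x_j,Y_j)$ with
independent $Y_j\sim W(\cdot|x_j)$. Tilting by $e^{\theta Z}$ with
$|\theta|\le1$ changes each single-letter probability by a bounded factor, so
$\Lambda''\ge c\ell$ on $[-1,1]$. Hence $\Lambda'(\theta)=u$ for some $\theta$
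with $|\theta|\le C|z|/\sqrt\ell$. By convexity,
$\theta u-\Lambda(\theta)\le\theta(u-\Lambda'(0))\le Cz^2$. Applying
Lemma~1(b) under the tilted law gives, for a constant $C_2\ge1$,
$$p_u(x)=E_\theta\big[e^{\Lambda(\theta)-(1+\theta)Z};Z\ge u\big]
\ge c\,e^{-u-C_2z^2}/\sqrt\ell .$$

By (\ref{eq:M}) and Hoeffding's inequality, the block is regular and has
$z^2\le a/(2C_2)$, except with probability $Ce^{-ca}$. Given such a block, the
number of windows with score at least $u$ has mean
$\nu=Mp_u(x)\ge ce^{a/2}$. Its variance is at most $\nu+\omega(x)$, where
$\omega(x)$ is the expected number of ordered pairs of distinct overlapping
windows that both score at least $u$. For the codebook $\omega=0$. For the
database, Lemma~2 gives $E\omega\le2\ell Me^{-2u}\le e^{-c\ell}$. Chebyshev's
inequality bounds the conditional probability of $\sigma^*<u$ by
$1/\nu+\omega(x)/\nu^2$, and averaging proves the second bound. The last claim
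follows because $|\sigma^*-u^*|\le C\ell$. \qed

\subsection*{Proof of Theorem 1.}

Note that $\ln m\sim\ell R$. If $q>(1-\epsilon/4)\ell$, then,
$$\frac{\ln n}{\ln m}\ge\frac{1-\epsilon/4}{1+\epsilon/2}-o(1)>\frac1{1+\epsilon},$$
so reading all $m$ symbols is within the budget. Assume from now on that
$q\le(1-\epsilon/4)\ell$, which implies that $n<m$.

{\em Cost. }
Step $(a)$ reads at most $q(m/\ell+1)=(1+\epsilon/2+o(1))t^*$ symbols. By
(\ref{eq:tail}), the expected number of pairs that pass it is at most
$kMn^{-1-\epsilon/4}\le M\ell^{-1-\epsilon/4}$. Step $(b)$ uses different
positions of the window, so it multiplies this bound by $e^{-rR/2}$. Steps
$(b)$ and $(c)$ therefore cost at most,
$$M\ell^{-1-\epsilon/4}\big(r+\ell e^{-rR/2}\big)+M_0+\ell=o(M/\ell)=o(t^*).$$

{\em Distortion. }
Suppose first that the letters of a block and a window form $\ell$
independent pairs with the optimal joint law. By Hoeffding's inequality, one
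of the two tests fails with probability at most $2\delta$, where
$\delta=\exp(-c\min\{\ln n,\ln^2\ell\})$ and we may take $c\le1$. The untested
pairs are independent of the tests. There are at least $\epsilon\ell/5$ of
them, and by (\ref{eq:var}) each has a score of variance at least $c$.

Change measure to this law, and apply Lemma~1(a) to the untested pairs. It
follows that, for a given block, the expected number of windows that score at
least $u^*-a$ and fail a test is at most
$CM\delta e^{-u^*+a}/\sqrt\ell=C\delta e^a$. By Lemma~3 with
$a=\frac12\ln(1/\delta)$, the probability $\pi$ that SAM misses the highest
score for that block satisfies,
$$\pi\le Ce^{-ca}+C\delta e^a\le C\exp(-c\min\{\ln n,\ln^2\ell\})\to0 .$$

If $\ln n\ge\ln^2\ell$, the expected loss of score is at most
$C\ell\pi\to0$. Otherwise $M_0$ satisfies (\ref{eq:M}) with $C_0+1$ in place of
$C_0$. Lemma~3, applied to $M$ and to $M_0$, then shows that the loss has
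second moment at most $C\ln^2n$. By the Cauchy-Schwarz inequality its mean is
at most $C\sqrt\pi\,\ln n\to0$. Thus $\Delta=o(1/\ell)$ in both cases.

{\em Running time. }
The windows starting at positions $j\ell+1,\ldots,(j+1)\ell$ meet only two
runs of sampled positions. For each of the at most $|\Ahat|^{2q}$ possible
contents of two runs, list the pairs (block, offset) that pass step $(a)$.
This table takes time and space $O(|\Ahat|^{2q}nq)\le n^C$, which is at most
$\sqrt m$ when $n\le m^\beta$ and $\beta$ is small. For small $\beta$ the case
$q>(1-\epsilon/4)\ell$ does not arise.

Step $(a)$ now takes $O(q)$ operations for each $j$, plus a constant number
for each pair kept. The further work on these pairs is proportional to the
reads counted above. The first $M_0$ windows take $O(nM_0)=O(M/\ell)$
operations. The expected total is $O(t^*)$. \qed

\subsection*{Proof of Theorem 2(a).}

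We may assume that no position is read twice. The encoder's {\em view}
consists of the message, its randomness, and the positions and values read
so far. Given the view, the unread symbols are i.i.d.\ with distribution $Q$.
In this proof let,
$$q=\lfloor(1-\epsilon/4)(\ln n_*)/R\rfloor,\qquad
h=\lfloor\epsilon\ell/4\rfloor,\qquad
\tau=(1-\epsilon/8)\ln n_* .$$

Group the windows into {\em cells} of $h$ consecutive ones, leaving out an
incomplete last group. The cells contain $M'\sim M$ windows in all. The
{\em span} of a cell is the union of its windows. A cell is {\em light} if
the encoder reads fewer than $q$ positions in its span, and {\em heavy}
otherwise.

Each position lies in at most $\ell/h+2$ spans. For an encoder of cost at most
$(1-\epsilon)t^*$, the expected fraction of heavy cells is therefore at most,
\begin{equation}
\frac{(1-\epsilon)t^*(\ell+2h)}{qM'}
\le\frac{(1-\epsilon)(1+\epsilon/2)}{1-\epsilon/4}+o(1)\le1-\frac\epsilon4 .
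\label{eq:light}
\end{equation}

A {\em pattern} is a set $J\subset\{1,\ldots,h+\ell-1\}$ of at most $q$
positions in a span, together with values $(y_p)_{p\in J}$. For a block $b$
and $1\le s\le h$, let $\sigma_J(b,s)$ be the partial score of the cell's
$s$th window on the positions of $J$ that it contains.

Let $\kappa(y)=\sum_xP(x)e^{\imath(x,y)}\imath(x,y)$. By (\ref{eq:one}) this is
a relative entropy, so $\kappa\ge0$, and its mean under $Q$ is $R$. Call a
pattern {\em typical} if $\sum_{p\in J}\kappa(y_p)\le(1-\epsilon/6)\ln n_*$.

\medskip\noindent
{\bf Lemma 4. }
With probability $1-o(1)$, the message is such that every typical pattern
satisfies,
$$\frac1{kh}\sum_{b=1}^k\sum_{s=1}^h\xi_{b,s}\ge\frac12,
\qquad\mbox{where }\
\xi_{b,s}=e^{\sigma_J(b,s)}\,{\mathbb I}\{\sigma_J(b,s)\le\tau\}.$$

\noindent
{\em Proof. }
Fix a typical pattern. By (\ref{eq:one}), $E\xi_{b,s}$ is the probability
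that $\sigma_J(b,s)\le\tau$ when the source letters involved are independent,
the one facing $y_p$ having distribution $P(x)e^{\imath(x,y_p)}$. Under this
law, $\sigma_J(b,s)$ has variance $O(\ln n_*)$. Since $\kappa\ge0$, its mean
is at most $(1-\epsilon/6)\ln n_*$. Chebyshev's inequality gives
$3/4\le E\xi_{b,s}\le1$, and hence also $E\xi_{b,s}^2\le e^\tau$.

Each $\xi_{b,s}$ involves at most $q$ source letters, and each source letter
is involved in at most $q$ of these variables. A greedy coloring thus splits
them into $q^2$ classes, each consisting of independent variables. As in
\cite{janson}, apply H\"older's inequality across the classes. Using
$e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain, for $\theta>0$,
$$Ee^{-\theta\sum\xi_{b,s}}
\le\prod_{b,s}\big(Ee^{-\theta q^2\xi_{b,s}}\big)^{1/q^2}
\le\exp\Big\{kh\Big(-\frac{3\theta}4+\frac{\theta^2q^2e^\tau}2\Big)\Big\}.$$
With $\theta=1/(4q^2e^\tau)$, Markov's inequality bounds the probability of
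failure for this pattern by,
$$\exp\{-kh/(32q^2e^\tau)\}\le\exp\{-c\,n^{\epsilon/8}/\ln^2n\}.$$
There are at most $(2\ell|\Ahat|+1)^q\le\exp\{C\ln^2n\}$ patterns, because
$n\ge\ell$. A union bound completes the proof. \qed

The rest of the proof has three steps. We plant a match and show that it is
often overlooked. We transfer this to the true database. Finally, we show
that the overlooked window is often the best one.

{\em Step 1. }
Let ${\mathbb P}_0$ be the law of the actual experiment, together with an
independent uniformly chosen block $b$ and an independent window $s$ chosen
uniformly from the cells. Write $\sigma=\sigma(b,s)$, and define
${\mathbb P}_1$ by $d{\mathbb P}_1/d{\mathbb P}_0=e^\sigma$. Under
${\mathbb P}_1$, block $b$ and window $s$ form $\ell$ independent pairs with the
optimal joint law.

Let ${\cal G}$ be generated by $b$, $s$ and the final view, and let $\sigma'$ be
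the partial score of $(b,s)$ on the positions read. By (\ref{eq:one}),
$E_0[e^\sigma|{\cal G}]=e^{\sigma'}$. Under ${\mathbb P}_1$ and given ${\cal G}$,
the unread symbols of window $s$ are independent, the one facing a source
letter $x$ having distribution $W(\cdot|x)$.

Under ${\mathbb P}_0$, the values read in a given span, in the order of reading,
are an initial segment of an i.i.d.\ sequence with distribution $Q$. By the law
of large numbers, the sum of $\kappa$ over the first $q$ terms of this sequence
exceeds $(1-\epsilon/6)\ln n_*$ with probability $o(1)$. Combining this with
(\ref{eq:light}), with probability at least $\epsilon/4-o(1)$ the cell of $s$ is
light, its pattern is typical, and the message satisfies Lemma~4. Averaging
over $b$ and over $s$ within its cell,
$${\mathbb P}_1\{\sigma'\le\tau\}=E_0\big[e^{\sigma'};\sigma'\le\tau\big]
\ge\epsilon/8-o(1).$$

Under ${\mathbb P}_1$, the variable $E_1[\sigma|{\cal G}]$ has mean $\ell R$ and
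variance at most ${\rm Var}_1\,\sigma\le C\ell$. So, for a large enough constant
$K$, the ${\cal G}$-measurable event,
$$F=\big\{\sigma'\le\tau,\ \ |E_1[\sigma|{\cal G}]-\ell R|\le K\sqrt\ell\big\},$$
has ${\mathbb P}_1(F)\ge\epsilon/10$.

{\em Step 2. }
On $F$, the sum of $\mu$ over the source letters facing unread positions is
$E_1[\sigma|{\cal G}]-\sigma'\ge\epsilon\ell R/10$. By (\ref{eq:var}), the
conditional variance of $\sigma$ is then at least $c\ell$. Let $u=u^*+a$, where
$a>0$ is a constant to be chosen. By (\ref{eq:M}) and Lemma~1(b),
$${\mathbb P}_0(F,\ \sigma\ge u)
\ge e^{-u-C_1}\,{\mathbb P}_1(F,\ u\le\sigma\le u+C_1)
\ge c_2e^{-a}/M,$$
for large $\ell$, where $c_2>0$ does not depend on $a$.

{\em Step 3. }
We remove two possibilities from this event. The first is that the encoder
outputs $s$ for block $b$. This ${\cal G}$-measurable event has
${\mathbb P}_0$-probability at most $1/M'$. Also, on $F$,
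${\mathbb P}_0(\sigma\ge u|{\cal G})\le e^{\tau-u}=o(1)$. So we remove
probability $o(1/M)$.

The second is that $\sigma\ge u$ while some other window scores at least $u-1$
for block $b$. Windows overlapping $s$ contribute at most
$2\ell e^{1-2u}=o(1/M)$, by Lemma~2. By (\ref{eq:tail}), the others contribute
at most,
$$M\,E\big[p_u(X_1^\ell)p_{u-1}(X_1^\ell)\big]\le C_3Me^{-2u}/\ell=C_3e^{-2a}/M,$$
where $C_3$ does not depend on $a$. Choose $a$ so that $C_3e^{-a}\le c_2/2$.

We are left with an event of ${\mathbb P}_0$-probability at least $c/M$, on which
window $s$ beats every other window by more than one, and the encoder does not
choose it. Given everything except $s$, this can happen for at most one of the
$M'$ values of $s$. Hence, with probability at least $cM'/M$, the encoder loses
more than one unit of score on block $b$. Both claims follow. \qed

\subsection*{Proof of Theorem 2(b).}

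For the upper bound, run SAM with $\epsilon=1/2$ on the first
$\lfloor Mt/(2t^*)\rfloor$ windows. Their number satisfies (\ref{eq:M}) with
$C_0+2$ in place of $C_0$. By Theorem~1 the cost is at most $(3/4+o(1))t$. By
Theorem~1 and Lemma~3, the expected score is $u^*-\ln(t^*/t)+O(1)$.

For the lower bound, consider an encoder of cost at most $t$, where
$t\ge\sqrt m$. Define cells and patterns as before, but now with,
$$h=\ell,\qquad q=\lfloor(\ln n_*)/(8\imax)\rfloor,$$
and keep the last cell even if it is incomplete. Every pattern has
$e^{\sigma_J(b,s)}\le n_*^{1/8}$.

For a fixed pattern, the sum $\sum_{b\le k}\sum_{s\le\ell}e^{\sigma_J(b,s)}$ has
mean $n$, by (\ref{eq:one}). Changing one source letter changes it by at most
$qn^{1/8}$. By the bounded differences inequality, it exceeds $2n$ with
probability at most $\exp\{-2n^{3/4}/q^2\}$. Let $G$ be the event that this sum is
at most $2n$ for every pattern, and that a uniformly chosen block $b$ is regular.
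A union bound gives $\Pr(G)\ge1-\ell^{-2}$.

Consider a cell at the moment of the $q$th read in its span, if there is one.
For a regular block and a window in this cell, the sum of $\mu$ over the letters
facing unread positions is at least $\ell R/2-q\imax\ge\ell R/4$. By
(\ref{eq:tail}), given the view at that moment, this pair scores at least $u$ with
probability at most $Ce^{\sigma_J(b,s)-u}/\sqrt\ell$. Sum over the windows of the
cell and average over $b$. Each position lies in at most two spans, so the
expected number of heavy cells is at most $2t/q$. Therefore,
$$\Pr\{G,\ \mbox{some window of a heavy cell scores at least $u$ for $b$}\}
\le C\,\frac{t\ell}{q}\,\frac{e^{-u}}{\sqrt\ell}.$$

If the window output for $b$ lies in a light cell, then, given the final view, it
scores at least $u$ with probability at most $m^{1/8}e^{-u}$. Since $t\ge\sqrt m$,
the score $\hat\sigma$ of the output satisfies,
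$$\Pr\{G,\ \hat\sigma\ge u\}\le C(t\sqrt\ell/q)\,e^{-u}.$$
Integrate the minimum of this bound and one over $u\ge0$, and use
$\hat\sigma\le\ell\imax$ outside $G$. Since $t^*$ is of order $Mq/\ell$, this gives,
$$E\hat\sigma\le\ln(t\sqrt\ell/q)+C\le u^*-\ln(t^*/t)+C.$$
Finally, $E\sigma^*\ge u^*-C$ by Lemma~3. \qed

\subsection*{Proof of Theorem 3.}

Let $t$ be the larger of $\sqrt m$ and the cost of the encoder. We repeat the last
argument, taking single codewords as cells.

Just before its first symbol is read, a codeword is independent of the view. For a
regular block it then scores at least $u$ with probability at most
$Ce^{-u}/\sqrt\ell$. On average at most $t$ codewords are touched, and an output
that is never touched scores at least $u$ with probability at most $e^{-u}$.
Integrating as before gives $E\hat\sigma\le\ln(t/\sqrt\ell)+C$. By Lemma~3,
$\lambda\ell\Delta\ge\ln(M/t)-C$, which proves the first claim.

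Now let $n\ge\ell^2$, so that $k\ge\sqrt n$, and take $q$ as in the proof of
Theorem~2(b). For a fixed pattern on one codeword, the $k$ variables $e^{\sigma_J}$
are independent, have mean one, and are at most $n^{1/8}$. By Hoeffding's
inequality, their sum exceeds $2k$ with probability at most $\exp\{-2n^{1/4}\}$.
So, with probability $1-o(\ell^{-2})$, the sum is at most $2k$ for all patterns.
On average at most $t/q$ codewords are heavy. The same argument now gives
$E\hat\sigma\le\ln(t/(q\sqrt\ell))+C$, that is,
$\lambda\ell\Delta\ge\ln(Mq/t)-C$. This proves the second claim. \qed

\subsection*{Proof of Theorem 4.}

For the upper bound, collect $\lfloor S/(\ell\lceil\log_2|A|\rceil)\rfloor$ blocks
at a time, and apply Theorem~1 to each batch. A full batch contains between $cS$ and
$S$ symbols, and each batch costs at most $2m\ln S/\ln m$ reads.

For the lower bound, divide the rounds into {\em stages} of $H=S\ell$ blocks. The
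blocks left over form a fraction at most $1/\ell$ of the message. Put,
$$t=\lceil2(T+1)S\ell^3\rceil,\qquad u=\ln(t\ell^2),$$
and call a pointer {\em good} if its score is at least $u$. A uniformly chosen stage
makes at most $2TS\ell^2$ reads on average, so it makes more than $t$ with
probability at most $1/\ell$. We claim that, for each stage, the number of its blocks
that receive good pointers has expectation $O(S)$, when it is counted only on the
event that the stage makes at most $t$ reads. We will use the inequality,
\begin{equation}
E\max_zN_z\le\ln\sum_zEe^{N_z},
\label{eq:max}
\end{equation}
for random variables $N_z$ indexed by the $2^S$ memory states.

{\em Pointers output outside the stage. }
Condition on the database, the randomness and the blocks outside the stage. Run the
later rounds from a fixed state $z$, and keep for each block of the stage only the
first pointer output outside the stage. These pointers do not depend on the blocks of
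the stage. By (\ref{eq:one}), they are good independently, each with probability at
most $e^{-u}$. The number $N_z$ of good ones thus has
$Ee^{N_z}\le\exp\{2He^{-u}\}\le e^2$. By (\ref{eq:max}), the number for the true final
state has mean at most $S\ln2+2$.

{\em Pointers output during the stage. }
Condition on the message and the randomness. Run the stage from a fixed initial state
$z$, stopping it if it attempts more than $t$ reads. Keep the first pointer output for
each block of the stage, and add a read of the first symbol of that window. There are
at most $t+H\le2t$ reads in all.

Pad the database with independent symbols of distribution $Q$, and partition it into
segments of length $2\ell$ in two ways, offset by $\ell$. Each window lies inside a
segment of at least one partition. For a segment, let $N$ be the number of blocks of
the stage for which one of its $\ell+1$ windows scores at least $u$.

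Fix one partition, and imagine that each segment is revealed in full when it is first
touched. Since $z$ is fixed, the revealed segments are the first terms of an i.i.d.\
sequence. Let $N_z$ be the sum of $N$ over them. Then,
$$E[e^{N_z}|X_1^n]\le(1+\phi)^{2t},\qquad\mbox{where }\ \phi=E[e^N|X_1^n]-1,$$
with $N$ computed for an independent segment. By (\ref{eq:max}),
$E\max_zN_z\le S\ln2+2tE\phi$.

Given the segment, the blocks are independent, and each contributes to $N$ with
probability at most $(\ell+1)e^{-u}$. Hence,
$$E\phi\le\exp\{4H\ell e^{-u}\}-1\le8H\ell e^{-u}=8S/t .$$
So each partition contributes at most $S\ln2+16S$. As we maximized over $z$, this
bound applies however the true initial state depends on the database. The claim is
proved.

The expected fraction of good pointers is therefore $O(S/H+1/\ell)=O(1/\ell)$. Scores
are at most $\ell\imax$, so the expected score per block is at most $u+C$. By Lemma~3 it
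is also at least $u^*-\lambda\ell\Delta-C$. Exponentiating,
$$M\ell^{-1/2}e^{-\lambda\ell\Delta}\le C\,S(T+1)\,\ell^5,$$
which gives the stated bound for large $\ell$. \qed

\end{document}
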